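# When Is One Sensor Set Better for Every LQG Task?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best sensors for Linear-Quadratic-Gaussian (LQG) control depend on the cost matrices, which are often tuned after the sensors are installed. We ask when one sensor set *dominates* another, meaning that its optimal average cost is no larger for every choice of constant positive definite cost matrices. For a stabilizable time-invariant plant and detectable sensor sets, we prove that this holds exactly when the first set predicts every minimum-phase output at least as well. With two or more independent inputs, this is the semidefinite order of the Kalman prediction covariances. For a controllable plant with one input, the condition is weaker and harder to test. A dominated sensor can have half the error variance of its rival in every eigenvalue. Deciding dominance between two sensors is coNP-hard, and for eight or more states no linear matrix inequality describes it, even with auxiliary variables. We also show that strict single-input dominance persists over horizons logarithmic in the condition number of the cost matrices, and that this order of growth is sharp.

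## I. Introduction

The sensors of a vehicle are usually chosen once, whereas its controller is retuned for each mission. A designer who discards a sensor would therefore like to know that no later tuning will reverse the decision.

Tzoumas, Carlone, Pappas, and Jadbabaie [1], [2] study sensor selection for one given LQG task. They reduce it to minimizing the Kalman error covariance weighted by matrices $\Theta_t$ that come from the control Riccati recursion. They call this design control-aware, and in their experiments it outperforms minimization of the covariance's log-determinant.

These weights are not arbitrary, since all of them are generated by the same plant. This leads to our question: *when does the comparison of two sensor sets not depend on the task?* In particular, must a set that is better for every control task be a better estimator?

**Related work.** A first line of work compares sources of information. Blackwell [3] orders experiments by their value in all decision problems, and for linear Gaussian experiments this is a semidefinite order [4]. Lehmann [5] shows that restricting the decision problems makes more experiments comparable. In sensor selection, semidefinite order is the standard *sufficient* condition for superiority, and it underlies the monotonicity result of [1] and the pruning rules of [6]. We know of no earlier necessary and sufficient condition for the LQG tasks of a fixed plant.

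A second line relates optimal control to system zeros. It includes inverse optimal control [7], minimum-variance and cheap control [8], [9], the generic absence of zeros in non-square systems [10], and Riccati-based design of sliding surfaces [11]. Our Theorem 1 is built from these classical ideas.

A third line concerns complexity. The hardness of sensor selection in [2], [12] comes from the number of subsets, whereas ours appears with two candidates whose covariances are given. Finding a stable polynomial in an affine family, and hence static output feedback stabilization, was recently proved NP-hard [13]–[15]. Our reduction shares the scheme of those proofs, which combines small test systems into a single one. We need a version with a quantitative gap, and we prove it directly. We also use the theorem of Bodirsky, Kummer, and Thom on copositive matrices [16].

**Contributions.** Under the assumptions of Section II, we obtain the following results.

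- We determine which steady-state weights $\Theta$ a plant can generate (Theorem 1) and characterize dominance (Theorem 2). With at least two inputs, dominance is the semidefinite order of the prediction covariances.
- For controllable single-input plants, it is NP-hard to distinguish a sensor that is far better on every task from one that is far worse on some task, in terms of the cost due to sensing (Theorem 3). Dominance has a semidefinite description for at most three states, and none for eight or more (Theorem 4).
- For the same plants, we determine up to constants the horizon beyond which strict dominance governs the finite-horizon problem of [1] with constant weights (Theorem 5).

All proofs are in the appendices.

**Notation.** We write $\|x\|_M^2=x^\top Mx$ and use $\preceq$ for the semidefinite order. A matrix is *stable* if its eigenvalues lie in the open unit disc. A symmetric matrix $D$ is *copositive* if $x^\top Dx\ge0$ for all entrywise nonnegative $x$.

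## II. Task-Independent Comparison of Sensors

We use the model of [1] with time-invariant data.

*a) System:* The plant is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m .$$
Throughout, $(A,B)$ is stabilizable, $B$ has rank $m\ge1$, and $w_t$ has covariance $W\succ0$.

*b) Sensors:* Sensor $i$ reports $y_{i,t}=C_ix_t+v_{i,t}$, where $v_{i,t}$ has covariance $V_i\succ0$. The initial state and all noises are independent, zero-mean, and Gaussian. For a sensor set $\mathcal S$, the Kalman covariances are $\Sigma_{t|t}(\mathcal S)$ and $\Sigma_{t+1|t}(\mathcal S)$. We consider only sets that make the plant detectable, and define
$$\Sigma(\mathcal S)=\lim_{t\to\infty}\Sigma_{t|t}(\mathcal S),\qquad E(\mathcal S)=A\Sigma(\mathcal S)A^\top,\qquad P(\mathcal S)=E(\mathcal S)+W .$$
Thus $P(\mathcal S)$ is the steady-state one-step prediction covariance.

*c) Tasks:* A *task* is a pair $Q\succ0$, $R\succ0$. Let $g_T(\mathcal S)$ be the minimum of $\sum_{t=1}^T\mathbb E[\|x_{t+1}\|_Q^2+\|u_t\|_R^2]$ over policies in which $u_t$ depends on the measurements of $\mathcal S$ up to time $t$. By the separation result of [1, Theorem 1 and Appendix B],
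$$g_T(\mathcal S)=c_T+\sum_{t=1}^T\operatorname{tr}[\Theta_t\Sigma_{t|t}(\mathcal S)],\qquad \Theta_t=A^\top\Gamma_tA. \tag{1}$$
Here $c_T$ does not depend on $\mathcal S$, and, starting from $X_T=Q$,
$$\Gamma_t=X_tB(B^\top X_tB+R)^{-1}B^\top X_t,\qquad X_{t-1}=Q+A^\top(X_t-\Gamma_t)A. \tag{2}$$
Let $X$, $\Gamma$, and $\Theta=A^\top\Gamma A$ be the stationary values. The optimal average cost is
$$g(\mathcal S)=\lim_{T\to\infty}\frac{g_T(\mathcal S)}{T}=\operatorname{tr}(WX)+s(\mathcal S),\qquad s(\mathcal S)=\operatorname{tr}[\Theta\Sigma(\mathcal S)]=\operatorname{tr}[\Gamma E(\mathcal S)]. \tag{3}$$
We call $s(\mathcal S)$ the *sensing cost*. It is the excess over the cost with perfect state information, and it is the steady-state form of the selection objective in [1].

**Definition 1 (Dominance).** *The set $\mathcal S$ dominates $\mathcal S'$ if $g(\mathcal S)\le g(\mathcal S')$ for every task.*

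**Problem 1 (Task-independent comparison).** *Given the plant and two sensor sets, decide whether the first dominates the second.*

## III. Characterization of Dominance

We first describe the weights that tasks generate, and then use the description to solve Problem 1.

### A. Weights generated by control tasks

**Definition 2 (Minimum-phase outputs).** *For $1\le r\le m$, let $\mathcal M_r$ be the set of $H\in\mathbb R^{n\times r}$ such that $H^\top B$ has rank $r$ and, for some $F$,*
$$H^\top(A+BF)=0\quad\text{and}\quad A+BF\text{ is stable}.$$

In words, a stabilizing state feedback can cancel the predictable part of the output $H^\top x$ in one step.

**Theorem 1 (Range of the weights).**

1. *As $(Q,R)$ ranges over all tasks, $\Gamma$ ranges exactly over $\{HH^\top:H\in\mathcal M_m\}$.*
2. *If $r\le m$ and $H\in\mathcal M_r$, then $HH^\top$ is a limit of such matrices $\Gamma$.*
3. *If $r<m$, then $\mathcal M_r$ is dense in $\mathbb R^{n\times r}$.*

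**Remark 1 (One spare input).** By part 1, the steady-state control-aware selection problems are exactly the problems of predicting $m$ jointly minimum-phase outputs. By parts 2 and 3, the prediction of *any* $m-1$ outputs is a limit of control tasks.

### B. The dominance order

**Theorem 2 (Dominance).**

1. *Let $\rho>0$. Then $s(\mathcal S)\le\rho\,s(\mathcal S')$ for every task if and only if $h^\top E(\mathcal S)h\le\rho\,h^\top E(\mathcal S')h$ for every $h\in\mathcal M_1$.*
2. *The following are equivalent.*
   - *(a) $\mathcal S$ dominates $\mathcal S'$.*
   - *(b) $h^\top P(\mathcal S)h\le h^\top P(\mathcal S')h$ for every $h\in\mathcal M_1$.*
   - *(c) Whenever a stabilizing linear time-invariant controller using $\mathcal S'$ attains stationary state and input covariances $Z_x,Z_u$, and $\epsilon>0$, some such controller using $\mathcal S$ attains covariances at most $Z_x+\epsilon I$ and $Z_u+\epsilon I$.*
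3. *If $m\ge2$, these conditions are equivalent to $P(\mathcal S)\preceq P(\mathcal S')$. If also $A$ is invertible, then*
$$\sup_{Q,R}\ \frac{s(\mathcal S)}{s(\mathcal S')}=\lambda_{\max}\big[\Sigma(\mathcal S')^{-1}\Sigma(\mathcal S)\big].$$

For $m\ge2$, the order therefore does not depend on where the actuators are placed. For $m=1$, write $B=b$ and
$$p_h(z)=h^\top\operatorname{adj}(zI-A)\,b .$$
Then $h\in\mathcal M_1$ exactly when $p_h$ has degree $n-1$ and all its roots lie in the open unit disc (Lemma 1). Only these directions enter the comparison.

This difference determines whether a control-agnostic rule can be improved on all tasks at once.

**Corollary 1 (Log-determinant selection).** *Let $A$ be invertible.*

1. *Let $m\ge2$, and let $\widehat{\mathcal S}$ minimize $\log\det\Sigma(\mathcal S)$ over a family of sensor sets. Any member that dominates $\widehat{\mathcal S}$ has the same cost as $\widehat{\mathcal S}$ on every task. In particular, if some member is optimal for all tasks, then so is $\widehat{\mathcal S}$.*
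2. *Let $m=1$ and $n\ge2$, and let $(A,b)$ be controllable. For every $L>1$ there are a covariance $W$ and two sensors such that $\det\Sigma(\{2\})<\det\Sigma(\{1\})$, yet $s(\{2\})\ge L\,s(\{1\})$ for every task.*

## IV. Single-Input Plants

In this section $m=1$ and $(A,b)$ is controllable, except where stated otherwise.

### A. Complexity of the comparison

**Theorem 3 (Hardness with two sensors).** *Given a 3-CNF formula and an integer $L\ge2$ in binary, one can construct in polynomial time a controllable single-input plant with $\det(zI-A)=(z-1)^n$, two sensors, and their steady-state covariances, all rational, with these properties.*

1. *If the formula is unsatisfiable, then $s(\{2\})\ge L\,s(\{1\})$ for every task.*
2. *If the formula is satisfiable, then $s(\{1\})>L\,s(\{2\})$ for some task.*

*In particular, Problem 1 is coNP-hard.*

The next obstruction needs no complexity assumption. By Theorem 2, $\mathcal S$ dominates $\mathcal S'$ exactly when $P(\mathcal S')-P(\mathcal S)$ belongs to the convex cone
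$$\mathcal D=\{D=D^\top:\ h^\top Dh\ge0\text{ for all }h\in\mathcal M_1\}.$$
When $A$ is invertible, every symmetric matrix is such a difference for suitable $W$ and sensors (Lemma 2). A set is a *spectrahedral shadow* if it is described by a linear matrix inequality of finite size, possibly with auxiliary variables.

**Theorem 4 (Semidefinite descriptions).** *For $n\le3$, the cone $\mathcal D$ is linearly isomorphic to the cone of copositive $n\times n$ matrices, and it is a spectrahedral shadow. For $n\ge8$, it is not a spectrahedral shadow.*

### B. Finite horizons

The restriction to minimum-phase outputs comes from holding the cost matrices constant. If they may vary with time, as [1] allows, it disappears.

**Proposition 1 (Time-varying cost matrices).** *Fix $T$ and any $m\ge1$. Then $g_T(\mathcal S)\le g_T(\mathcal S')$ for all sequences $Q_t\succeq0$, $R_t\succ0$ if and only if $\Sigma_{t+1|t}(\mathcal S)\preceq\Sigma_{t+1|t}(\mathcal S')$ for $t=1,\dots,T$.*

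For constant cost matrices, a short horizon already restores the steady-state comparison. Let $\kappa$ be the condition number of $\operatorname{diag}(Q,R)$.

**Theorem 5 (Logarithmic horizon).** *Let $D=P(\mathcal S')-P(\mathcal S)$, and suppose that dominance is strict, in the sense that $h^\top Dh>0$ for every nonzero $h$ in the closure of $\mathcal M_1$. There is a constant $C$, depending only on the plant, the noise and initial covariances, and the two sensor sets, such that the following hold.*

1. *For every task and every $T\ge C(1+\log\kappa)$, we have $g_T(\mathcal S)<g_T(\mathcal S')$.*
2. *If $D$ is not positive semidefinite, then for every $T\ge C$ some task with $\log\kappa\le CT$ has $g_T(\mathcal S)>g_T(\mathcal S')$.*

Thus a strictly dominated set can win only on tasks whose conditioning is exponential in the horizon.

## V. Example: The Double Integrator

The vehicles in the experiments of [1] are double integrators. For one axis with unit sampling time,
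$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad b=\begin{bmatrix}1/2\\1\end{bmatrix},\qquad p_h(z)=\tfrac{h_1}{2}(z+1)+h_2(z-1).$$
Hence $\mathcal M_1=\{h:h_1h_2>0\}$. With $D=P(\mathcal S')-P(\mathcal S)$, the set $\mathcal S$ dominates $\mathcal S'$ exactly when
$$D_{11}\ge0,\qquad D_{22}\ge0,\qquad D_{12}\ge-\sqrt{D_{11}D_{22}}. \tag{4}$$
Semidefinite order would also require $D_{12}\le\sqrt{D_{11}D_{22}}$.

**A smaller covariance spectrum that loses on every task.** Take $W=12I$. By Lemma 2 there are sensors with
$$\Sigma(\{1\})=\begin{bmatrix}10&-4\\-4&2\end{bmatrix},\qquad\Sigma(\{2\})=\begin{bmatrix}1&2\\2&5\end{bmatrix}.$$
The eigenvalues are $6\pm4\sqrt2$ and $3\pm2\sqrt2$, respectively. So the trace, the log-determinant, and the largest eigenvalue all favor sensor 2. However,
$$E(\{1\})=\begin{bmatrix}4&-2\\-2&2\end{bmatrix},\qquad E(\{2\})=\begin{bmatrix}10&7\\7&5\end{bmatrix}=\tfrac52E(\{1\})+\begin{bmatrix}0&12\\12&0\end{bmatrix}.$$
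By Theorem 2, $s(\{2\})\ge\frac52s(\{1\})$ for every task.

**Adding an actuator.** On $h=(1,-1)$, the two quadratic forms equal $10$ and $1$. Once any second independent input is added, there are therefore tasks with $s(\{1\})>9\,s(\{2\})$, although neither Kalman covariance has changed.

**Formations.** Consider several axes or vehicles, with $Q$ and $R$ block diagonal by axis, as in the experiments of [1]. Then $\Gamma$ is block diagonal, and its blocks can be chosen independently. Dominance over this class of tasks is condition (4) on each diagonal block of $D$, even if the sensors couple the vehicles.

## VI. Concluding Remarks

In steady state, a sensor set is at least as good as another for every LQG task exactly when it predicts every minimum-phase output at least as well. With two or more inputs this means predicting the whole state at least as well. With one input, control-aware selection can improve on the log-determinant rule for all tasks simultaneously, but recognizing such an improvement is coNP-hard.

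We have not determined whether $\mathcal D$ is a spectrahedral shadow for $4\le n\le7$. Also, our multiplicative gaps concern the sensing cost $s$. Dominance is the same for $s$ and for the total cost $g$, but the ratios of total costs can be much smaller.

## Appendix A: Preliminary Facts

We use the following standard facts [17, Ch. 6]. Under our assumptions, the control and filter Riccati recursions each have a unique positive semidefinite fixed point, to which they converge. The stationary LQG controller is stabilizing and attains $g(\mathcal S)$. For the noiseless plant started at $x_1=x$,
$$\|x\|_X^2=\|x\|_Q^2+\min_{u_1,u_2,\dots}\sum_{t\ge1}\big(\|x_{t+1}\|_Q^2+\|u_t\|_R^2\big). \tag{5}$$
Completing the square gives
$$x^\top(X-\Gamma)x=\min_u\ \big(\|x+Bu\|_X^2+\|u\|_R^2\big), \tag{6}$$
and the same identity holds for $X_t$ and $\Gamma_t$.

Call a real polynomial *weakly stable* if it has degree exactly $n-1$ and all its roots lie in the closed unit disc.

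**Lemma 1.** *Let $m=1$. The coefficient of $z^{n-1}$ in $p_h$ is $h^\top b$. If it is nonzero, then*
$$\det\Big(zI-A+\frac{bh^\top A}{h^\top b}\Big)=\frac{z\,p_h(z)}{h^\top b}. \tag{7}$$
*Hence $h\in\mathcal M_1$ exactly when $p_h$ has degree $n-1$ and its roots lie in the open unit disc. If $(A,b)$ is controllable, then $h\mapsto p_h$ is a linear bijection onto the polynomials of degree less than $n$, and the closure $\overline{\mathcal M}_1$ corresponds to zero together with the weakly stable polynomials.*

*Proof.* The leading term of $\operatorname{adj}(zI-A)$ is $z^{n-1}I$. Equation (7) follows from the matrix determinant lemma and the identity $I+A(zI-A)^{-1}=z(zI-A)^{-1}$. Definition 2 forces $F=-h^\top A/h^\top b$, which gives the description of $\mathcal M_1$.

If $p_h=0$, then $h^\top A^ib=0$ for all $i$, so controllability gives $h=0$. Finally, the monic weakly stable polynomials form a compact set, and each is a limit of polynomials obtained by shrinking its roots. This gives the closure. ∎

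**Lemma 2 (Realizing a covariance).** *If $0\prec\Sigma\prec W$, then the sensor $y_t=x_t+v_t$ with noise covariance $V=[\Sigma^{-1}-(A\Sigma A^\top+W)^{-1}]^{-1}$ has steady-state covariance $\Sigma$.*

*Proof.* Put $P=A\Sigma A^\top+W$. Since $P\succ\Sigma$, we have $V\succ0$. Moreover $(P^{-1}+V^{-1})^{-1}=\Sigma$, so $\Sigma$ is the fixed point of the filter recursion. ∎

In particular, if $A$ is invertible, then any $E_1,E_2\succ0$ occur as $E(\{1\}),E(\{2\})$. It suffices to take $\Sigma_i=A^{-1}E_iA^{-\top}$ and $W=\Sigma_1+\Sigma_2$.

## Appendix B: Proof of Theorem 1

*Part 1: every task gives a minimum-phase output.* We have $X\succeq Q\succ0$. Put
$$H=XB(B^\top XB+R)^{-1/2},\qquad F=-(B^\top XB)^{-1}B^\top XA .$$
Then $\Gamma=HH^\top$, the matrix $H^\top B$ is invertible, and $H^\top(A+BF)=0$. By (6) and (2),
$$\|(A+BF)x\|_X^2=\min_u\|Ax+Bu\|_X^2\le x^\top A^\top(X-\Gamma)Ax=\|x\|_X^2-\|x\|_Q^2 .$$
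Thus $A+BF$ is stable, and $H\in\mathcal M_m$.

*Part 1: every minimum-phase output comes from a task.* Let $H\in\mathcal M_m$, and put $G=H^\top B$ and $\Pi=I-BG^{-1}H^\top$. The feedback in Definition 2 is unique, and $A+BF=\Pi A$.

Let $Y\succ0$ solve $Y=(\Pi A)^\top Y(\Pi A)+I$, and put $Z=\Pi^\top Y\Pi$. Then $ZB=0$. If $H^\top x=0$, then $\Pi x=x$, and so
$$x^\top(Z-A^\top ZA)x=\|x\|^2 .$$
By Finsler's lemma, $HH^\top+\mu(Z-A^\top ZA)\succ0$ for some $\mu>0$. For small $\delta>0$, the following matrices therefore form a task:
$$Q=HH^\top+\mu(Z-A^\top ZA)+\delta(HH^\top-A^\top HH^\top A),\qquad R=\delta(1+\delta)G^\top G .$$

Set $X=(1+\delta)HH^\top+\mu Z\succeq0$. Then $XB=(1+\delta)HG$ and $B^\top XB+R=(1+\delta)^2G^\top G$. The matrix $\Gamma$ associated with $X$ is thus $HH^\top$, and
$$Q+A^\top(X-\Gamma)A=Q+A^\top(\delta HH^\top+\mu Z)A=X .$$
By uniqueness, $X$ is the Riccati solution of this task.

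*Part 2.* Let $H\in\mathcal M_r$, and take $Q=HH^\top+\epsilon I$ and $R=\epsilon I$. The feedback of Definition 2 is stabilizing and makes $H^\top x_{t+1}=0$ for all $t\ge1$. Using it in (5) gives
$$HH^\top\preceq X\preceq HH^\top+O(\epsilon)I .$$
Let $G^+$ be a right inverse of $G=H^\top B$. The choice $u=-G^+H^\top x$ in (6) gives $0\preceq X-\Gamma\preceq O(\epsilon)I$. Hence $\Gamma\to HH^\top$ as $\epsilon\to0$.

*Part 3.* Let $r<m$. Outside a nowhere dense set of matrices $H$, the matrix $G=H^\top B$ has rank $r$. For such $H$, let the columns of $U$ span $\ker G$, and put $A_1=A-BG^+H^\top A$, so that $H^\top A_1=0$. If some $F_1$ makes $A_1+BUF_1$ stable, then $F=-G^+H^\top A+UF_1$ shows that $H\in\mathcal M_r$.

Otherwise, the Popov–Belevitch–Hautus test gives $\xi\in\mathbb C^n\setminus\{0\}$ and $|z|\ge1$ with $A_1^\top\xi=z\xi$ and $\xi^\top BU=0$. The second equation means that $B^\top\xi=G^\top\lambda$ for some $\lambda\in\mathbb C^r$. Here $\lambda\ne0$, since otherwise $B^\top\xi=0$ and $A^\top\xi=z\xi$, contrary to stabilizability.

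Put $\eta=\xi-H\lambda$. Then $B^\top\eta=0$, and so $A^\top\eta=A_1^\top\eta=A_1^\top\xi=z\xi$. Therefore
$$H\lambda=(z^{-1}A^\top-I)\eta,\qquad \eta\in\ker B^\top .$$
Rescale so that one entry $\lambda_i$ equals 1. Column $i$ of $H$ is then a polynomial function of $z^{-1}$, of $\eta$, of the other entries of $\lambda$, and of the other columns. The number of these complex parameters is
$$1+(n-m)+(r-1)+n(r-1)=nr-(m-r)<nr .$$
Any $nr$ polynomials in fewer than $nr$ variables are algebraically dependent. So, for each $i$, the exceptional matrices lie in the zero set of a nonzero polynomial. The real points of these $r$ zero sets are nowhere dense. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

*Theorem 2, part 1.* Put $D=\rho E(\mathcal S')-E(\mathcal S)$. By Theorem 1, every $\Gamma$ equals $\sum_ih_ih_i^\top$, where the $h_i$ are the columns of some $H\in\mathcal M_m$. Each column belongs to $\mathcal M_1$, with the same feedback $F$. So if $h^\top Dh\ge0$ on $\mathcal M_1$, then $\operatorname{tr}(\Gamma D)\ge0$ for every task. Conversely, $hh^\top$ is a limit of matrices $\Gamma$ for each $h\in\mathcal M_1$.

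*Part 2.* The equivalence of (a) and (b) is the case $\rho=1$, by (3). To derive (a) from (c), apply (c) to the optimal controller for $\mathcal S'$ and let $\epsilon\to0$.

Now assume (a). Consider the pairs of symmetric matrices that bound from above the state and input covariances of some stabilizing controller using $\mathcal S$. Let $\mathcal G$ be the closure of this set. By the Youla parametrization, the achievable closed-loop transfer matrices form an affine set [18]. Stationary covariances are matrix-convex functions of these transfer matrices, so $\mathcal G$ is convex.

Suppose that a pair $(Z_x,Z_u)$ attained with $\mathcal S'$ lies outside $\mathcal G$. Separation gives symmetric $Q,R$ with
$$\operatorname{tr}(QZ_x)+\operatorname{tr}(RZ_u)<\inf_{(Y_x,Y_u)\in\mathcal G}\big[\operatorname{tr}(QY_x)+\operatorname{tr}(RY_u)\big].$$
Since $\mathcal G$ is closed upward, $Q,R\succeq0$. Add a small multiple of the identity to both. The right side does not decrease, because $\mathcal G$ consists of positive semidefinite pairs, so the inequality stays strict. This gives a task with $g(\mathcal S')<g(\mathcal S)$, a contradiction. Hence $(Z_x,Z_u)\in\mathcal G$, which implies (c).

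*Part 3.* For $m\ge2$, the set $\mathcal M_1$ is dense in $\mathbb R^n$. The condition in part 1 then reads $E(\mathcal S)\preceq\rho E(\mathcal S')$. For invertible $A$ this is $\Sigma(\mathcal S)\preceq\rho\Sigma(\mathcal S')$. Both covariances are positive definite, and the least such $\rho$ is the stated eigenvalue. ∎

*Corollary 1.* In part 1, a set $\mathcal S$ that dominates $\widehat{\mathcal S}$ has $\Sigma(\mathcal S)\preceq\Sigma(\widehat{\mathcal S})$. Minimality of the determinant forces equality.

In part 2, Lemma 1 shows that $h^\top b\ne0$ for nonzero $h\in\overline{\mathcal M}_1$. By compactness, $(h^\top b)^2\ge\gamma\|h\|^2$ on $\overline{\mathcal M}_1$ for some $\gamma>0$. Use Lemma 2 to realize $E_1=I$ and $E_2=(L/\gamma)bb^\top+\epsilon I$. Theorem 2 gives $s(\{2\})\ge L\,s(\{1\})$ for every task. Since $n\ge2$, we have $\det E_2<\det E_1$ for small $\epsilon$. ∎

## Appendix D: Proof of Theorem 3

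Number the variables $1,\dots,\nu$ and the clauses $\nu+1,\dots,d$. Each clause has three literals. Put
$$n=4d+1,\qquad\Omega=15Ld,\qquad\epsilon=\frac1{100\,\Omega^3d^2},\qquad\delta=\frac{(\epsilon/6)^{4d}}{2L},\qquad\xi_j=\frac jd .$$

*a) A family of polynomials.* For $\theta\in\mathbb R^\nu$ and a clause $j$, let $\ell_j(\theta)$ be the sum of three terms, namely $\theta_i$ for a positive literal on variable $i$ and $-\theta_i$ for a negative one. Define
$$\phi_j(y)=y^2+\alpha_jy+\beta_j=\begin{cases}y^2-3\theta_jy+2,&j\le\nu,\\ y^2-2\ell_j(\theta)-3,&j>\nu.\end{cases}$$

If $\theta\in\{\pm1\}^\nu$ is a satisfying assignment, then each $\phi_j$ has two real roots at distance at least 1. They are $\theta_j,2\theta_j$ for a variable, and $\pm1$, $\pm\sqrt5$, or $\pm3$ for a clause.

If the formula is unsatisfiable, then for every real $\theta$ some $\phi_j$ has conjugate roots with imaginary parts of modulus at least 1. Indeed, if some $|\theta_j|\le2/3$, then $\phi_j$ has discriminant at most $-4$. Otherwise the signs of $\theta$ falsify a clause $j$, so that $\ell_j<-2$ and $\beta_j>1$.

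Combine these quadratics into
$$\pi_\theta(x)=\prod_{j=1}^d(x-\xi_j)^2\cdot\Big[1+\sum_{j=1}^d\Big(\frac{\epsilon\alpha_j}{x-\xi_j}+\frac{\epsilon^2\beta_j}{(x-\xi_j)^2}\Big)\Big],\qquad f_\theta(z)=z^{2d}\pi_\theta(z+1/z).$$
Both are monic and affine in $\theta$. Their degrees are $2d$ and $4d=n-1$.

*b) Location of the roots.* Suppose that all $|\theta_i|\le2Ld$ and that the two roots of $\phi_j$ are at distance at least 1. We claim that, for either root $y_0$, the polynomial $\pi_\theta$ has exactly one root in the open disc of radius $\epsilon/3$ about $\xi_j+\epsilon y_0$.

All $|\alpha_l|$ and $|\beta_l|$ are at most $\Omega$, so $|y_0|\le\Omega+1$. Let $|y-y_0|\le1/3$ and $x=\xi_j+\epsilon y$. Then $|y|\le2\Omega$ and $|x-\xi_j|<1/(2d)$, so $|x-\xi_l|\ge1/(2d)$ for $l\ne j$. We have
$$\frac{\pi_\theta(x)}{\epsilon^2\prod_{l\ne j}(x-\xi_l)^2}=\phi_j(y)+y^2\sum_{l\ne j}\Big(\frac{\epsilon\alpha_l}{x-\xi_l}+\frac{\epsilon^2\beta_l}{(x-\xi_l)^2}\Big).$$
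The last term has modulus at most $4\Omega^2\cdot d\cdot4\Omega d\epsilon=0.16$. On the circle $|y-y_0|=1/3$ we have $|\phi_j(y)|\ge2/9$. Rouché's theorem proves the claim. The discs obtained in this way are pairwise disjoint and lie in $|x|\le3/2$.

*c) The plant and the sensors.* Let $(A,b)$ be the controllable companion form of $(z-1)^n$. Then $A$ is invertible, and $h$ is the coefficient vector of $p_h$. We identify the two.

The linear map $\theta\mapsto f_\theta-f_0$ is injective, because the partial fraction coefficients $\alpha_1,\dots,\alpha_\nu$ determine $\theta$. So every polynomial $f$ of degree at most $4d$ has a unique decomposition
$$f=\lambda f_0+(f_\theta-f_0)+e,$$
where $\deg e<4d$ and the coefficient vector of $e$ is orthogonal to the range of this map. Here $\lambda$ is the coefficient of $z^{4d}$ in $f$. Define positive definite quadratic forms
$$q_2(f)=\lambda^2+\frac{\|\theta\|^2}{\nu}+\frac{\|e\|^2}{\delta^2},\qquad q_1(f)=2L\lambda^2+\frac{q_2(f)}{2L}.$$
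Use Lemma 2 to realize their matrices as $E(\{2\})$ and $E(\{1\})$, respectively. The construction uses polynomial multiplication and rational linear algebra, and it takes time polynomial in $d$ and $\log L$.

*d) Satisfiable formulas.* Let $\theta\in\{\pm1\}^\nu$ satisfy the formula. Step b) gives $2d$ disjoint discs with real centers, each containing exactly one root of $\pi_\theta$. By conjugate symmetry these roots are real, and they lie in $(-2,2)$. All roots of $f_\theta$ are therefore on the unit circle, so $f_\theta\in\overline{\mathcal M}_1$.

At this point $q_2=2$ and $q_1>2L=Lq_2$. The strict inequality also holds at nearby points of $\mathcal M_1$. By Theorem 2, some task has $s(\{1\})>L\,s(\{2\})$.

*e) Unsatisfiable formulas.* Let $f=f_\theta+e$ be monic and weakly stable. We show that $q_2(f)\ge4L^2$.

Suppose not. Then all $|\theta_i|\le2Ld$, and $\|e\|<2L\delta$. By steps a) and b), $\pi_\theta$ has a root $x_0$ with $|\operatorname{Im}x_0|\ge2\epsilon/3$ and $|x_0|\le3/2$. Write $x_0=z_0+1/z_0$ with $\rho=|z_0|\ge1$. Since
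$$|\operatorname{Im}x_0|\le\rho-1/\rho\le|x_0|\qquad\text{and}\qquad\rho-1/\rho\le2(\rho-1),$$
we get $1+\epsilon/3\le\rho\le2$. Now $f_\theta(z_0)=0$, while the roots of $f$ lie in the closed unit disc. Hence
$$(\epsilon/3)^{4d}\le|f(z_0)|=|e(z_0)|\le2^{4d}\|e\|<2^{4d}\cdot2L\delta=(\epsilon/3)^{4d},$$
which is a contradiction.

It follows that $Lq_1(f)=2L^2+q_2(f)/2\le q_2(f)$. By homogeneity, $Lq_1\le q_2$ on $\mathcal M_1$. Theorem 2 gives $s(\{2\})\ge L\,s(\{1\})$ for every task.

Thus sensor 1 dominates sensor 2 exactly when the formula is unsatisfiable. ∎

## Appendix E: Proof of Theorem 4

We find a subspace on which weak stability is a sign condition on the coordinates. The argument is the one that gives positivity of Szegő quadrature weights [19].

Let $\mathcal L$ be the space of real polynomials $p(z)=\sum_{k=0}^{n-1}c_kz^{n-1-k}$ with $c_k=c_{n-k}$ for $1\le k\le n-1$. Let $\zeta$ be a primitive $n$th root of unity. The discrete Fourier transform $c_k=\sum_{j\in\mathbb Z_n}t_j\zeta^{jk}$ identifies $\mathcal L$ with the real vectors $t$ satisfying $t_j=t_{-j}$. These vectors have $\lfloor n/2\rfloor+1$ free coordinates.

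**Lemma 3.** *A nonzero $p\in\mathcal L$ is weakly stable if and only if all $t_j\ge0$ or all $t_j\le0$.*

*Proof.* Summing geometric series gives
$$\frac{z\,p(z)}{z^n-1}=\sum_j t_j\frac{z}{z-\zeta^j}. \tag{8}$$
Suppose all $t_j\ge0$. Then $c_0=\sum_jt_j>0$. For $|z|>1$, each fraction on the right has positive real part, so $p(z)\ne0$. Thus $p$ is weakly stable, and so is $-p$.

Conversely, let $p$ be weakly stable, and scale it to be monic, with roots $a_l$. Put $p^*(z)=z^{n-1}p(1/z)=\prod_l(1-\bar a_lz)$. The symmetry of the coefficients gives $zp(z)-p^*(z)=z^n-1$.

For $|z|>1$ we have $|p^*(z)|\le|p(z)|$, because
$$|z-a|^2-|1-\bar az|^2=(|z|^2-1)(1-|a|^2).$$
So $(z^n-1)/(zp(z))=1-p^*(z)/(zp(z))$ has positive real part, and so does its reciprocal (8). Taking $z=r\zeta^j$ and letting $r\downarrow1$ gives $t_j\ge0$. ∎

*Proof of Theorem 4.* For $n\le3$, the monic weakly stable polynomials form the simplex with vertices $(z-1)^i(z+1)^{n-1-i}$, $0\le i<n$. This simplex is a point, an interval, or the usual stability triangle. In the basis of these vertices, $\mathcal D$ is the copositive cone. A copositive matrix of order at most four is the sum of a positive semidefinite matrix and an entrywise nonnegative one [20], which gives a semidefinite description.

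Now let $n\ge8$. The dual cone $\mathcal D^*$ consists of the finite sums of matrices $hh^\top$ with $h\in\overline{\mathcal M}_1$. No closure is needed, because the generators of trace one form a compact set.

Identify $h$ with $p_h$. The range of such a sum lies in $\mathcal L$ exactly when every $h$ in the sum does. By Lemma 3, the linear section
$$\{Y\in\mathcal D^*:\operatorname{range}Y\subseteq\mathcal L\}$$
is therefore isomorphic to the cone generated by $tt^\top$ with $t\in\mathbb R_{\ge0}^{\lfloor n/2\rfloor+1}$. The dual of that cone is the copositive cone of order $\lfloor n/2\rfloor+1\ge5$.

Duals and linear sections of spectrahedral shadows are spectrahedral shadows [21]. The copositive cone of order at least five is not one [16]. Hence $\mathcal D$ is not one either. ∎

## Appendix F: Proofs of Proposition 1 and Theorem 5

Put $D_t=\Sigma_{t+1|t}(\mathcal S')-\Sigma_{t+1|t}(\mathcal S)$. Equation (1) gives
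$$g_T(\mathcal S')-g_T(\mathcal S)=\sum_{t=1}^T\operatorname{tr}(\Gamma_tD_t). \tag{9}$$
This also holds for time-varying cost matrices, with $X_T=Q_T$ and with $R_t$ and $Q_{t-1}$ in (2).

*Proof of Proposition 1.* Sufficiency follows from $\Gamma_t\succeq0$.

For necessity, fix $\tau$ and a vector $h$ with $B^\top h\ne0$. Take $Q_\tau=hh^\top$ and $R_\tau=I$. At all other times take $Q_t=0$ and $R_t=\lambda I$. Then $\Gamma_t=0$ for $t>\tau$, and
$$\Gamma_\tau=\frac{\|B^\top h\|^2}{1+\|B^\top h\|^2}\,hh^\top .$$
For $t<\tau$, the matrices $X_t$ stay bounded as $\lambda\to\infty$, so $\Gamma_t\to0$. Nonnegativity of (9) gives $h^\top D_\tau h\ge0$. The admissible vectors $h$ are dense, so $D_\tau\succeq0$. ∎

*Proof of Theorem 5, part 1.* Scale the task so that $\kappa^{-1}I\preceq\operatorname{diag}(Q,R)\preceq I$. Index by the remaining time, writing $Y_j=X_{T+1-j}$ and $G_j=\Gamma_{T+1-j}$. The constants $\eta,\gamma,t_0,w,C_1,C_2,C_3$ below depend neither on the task nor on $T$.

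*a) The Riccati iterates slow down.* We have $Y_1=Q$ and $Y_{j+1}=\mathcal R(Y_j)$, where
$$x^\top\mathcal R(Y)x=\|x\|_Q^2+\min_u\big(\|Ax+bu\|_Y^2+Ru^2\big).$$
The map $\mathcal R$ is monotone in $Y$, $Q$, and $R$. So the $Y_j$ are nondecreasing and satisfy $\kappa^{-1}I\preceq Y_j\preceq\bar X$, where $\bar X$ is the Riccati solution of the task $(I,1)$.

Let $\delta_j=\log\lambda_{\max}(Y_j^{-1}Y_{j+1})\ge0$. Since $\mathcal R(\lambda Y)\preceq\lambda\mathcal R(Y)$ for $\lambda\ge1$, applying $\mathcal R$ to $Y_{j+1}\preceq e^{\delta_j}Y_j$ gives $\delta_{j+1}\le\delta_j$. This is the known nonexpansiveness of Riccati maps [22]. Also $\delta_j\le\log\det Y_{j+1}-\log\det Y_j$. Summing yields
$$j\delta_j\le\Lambda,\qquad\text{where }\Lambda=1+\log\det\bar X+n\log\kappa. \tag{10}$$

*b) Most weights are nearly minimum-phase.* Put
$$\sigma_j=b^\top Y_jb,\qquad h_j=\frac{Y_jb}{\sigma_j},\qquad\mu_j=\frac{\sigma_j^2}{\sigma_j+R},\qquad A_j=A-bh_j^\top A .$$
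Then $G_j=\mu_jh_jh_j^\top$, $h_j^\top b=1$, and $\mu_j\le\mu_{j+1}\le e^{2\delta_j}\mu_j$. Since $\|A_jx\|_{Y_j}^2=\min_u\|Ax+bu\|_{Y_j}^2$,
$$A_j^\top Y_jA_j\preceq Y_{j+1}\preceq e^{\delta_j}Y_j. \tag{11}$$
By (7), the roots of $p_{h_j}$ have modulus at most $e^{\delta_j/2}$.

Let $\mathcal H_\eta$ be the compact set of vectors $h$ for which $p_h$ is monic of degree $n-1$ with roots of modulus at most $e^{\eta/2}$. As $\eta\downarrow0$, these sets decrease to $\mathcal H_0$, on which $h^\top Dh>0$. So there are $\eta\in(0,1]$ and $\gamma>0$ with $h^\top Dh\ge2\gamma$ on $\mathcal H_\eta$.

Since $D_t\to D$, there are constants $t_0$ and $C_1$ such that, for all $h\in\mathcal H_\eta$,
$$h^\top D_th\ge\gamma\ \text{ for }t>t_0,\qquad |h^\top D_th|\le C_1\ \text{ and }\ \|D_t\|\le C_1\ \text{ for all }t .$$
By (10), $h_j\in\mathcal H_\eta$ for all $j\ge J$, where $J=\lceil\Lambda/\eta\rceil$.

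*c) The remaining weights are bounded.* Feedback preserves controllability, so the vectors $A_J^ib$, $0\le i<n$, form a basis. The inverse of its basis matrix is uniformly bounded, because $h_J$ lies in the compact set $\mathcal H_\eta$. By (11), each basis vector has squared $Y_J$-norm at most $e^n\sigma_J$. Hence $\|Y_J\|\le C_2\sigma_J$. For $j<J$ it follows that
$$\operatorname{tr}G_j=\frac{\|Y_jb\|^2}{\sigma_j+R}\le\|Y_j\|\frac{\sigma_j}{\sigma_j+R}\le\|Y_J\|\frac{\sigma_J}{\sigma_J+R}\le C_2\mu_J .$$

*d) Summation.* Fix an integer $w>eC_1t_0/\gamma$, and put $T'=T-t_0-w$. Suppose that
$$T'\ge J\,(1+C_1C_2/\gamma)\qquad\text{and}\qquad T'\ge2(t_0+w)\Lambda. \tag{12}$$
We split the sum (9) according to $j=T+1-t$.

The terms with $j<J$ total at least $-JC_1C_2\mu_J$. Each term with $J\le j\le T'$ is at least $\gamma\mu_J$. By the first condition in (12), these two groups have a nonnegative sum.

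By (10) and the second condition in (12), $\mu_T\le e\,\mu_{T'}$. So the terms with $j>T'$ total at least $(w\gamma-eC_1t_0)\mu_{T'}>0$.

Thus (9) is positive. Both conditions in (12) hold once $T\ge C(1+\log\kappa)$ for a suitable constant $C$.

*Proof of Theorem 5, part 2.* Choose a unit vector $h$ with $h^\top Dh<0$ and $h^\top b\ne0$. For all large $T$ we have $\sum_{t\le T}h^\top D_th\le-1$. Take $Q=hh^\top+\epsilon I$ and $R=\epsilon$.

Under any policy, the second moment of $h^\top x_{t+1}$ is at least its prediction error variance. Hence
$$g_T(\mathcal S)\ge\sum_{t=1}^Th^\top\Sigma_{t+1|t}(\mathcal S)h .$$

With $\mathcal S'$, use $u_t=-h^\top A\hat x_t/h^\top b$, where $\hat x_t$ is the Kalman estimate. Then $h^\top x_{t+1}$ equals its prediction error. The closed loop is linear with bounded coefficients, so $\sum_{t\le T}\mathbb E[\|x_{t+1}\|^2+u_t^2]\le e^{C_3T}$ for some $C_3>0$. Therefore
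$$g_T(\mathcal S')-g_T(\mathcal S)\le-1+\epsilon e^{C_3T}.$$
This is negative for $\epsilon=\frac12e^{-C_3T}$, and then $\kappa=1+2e^{C_3T}$. Enlarging $C$ completes the proof. ∎
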